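\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,algorithm,algpseudocode,hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{conjecture}{Conjecture}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{remark}[lemma]{Remark}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\barmu}{\bar{\mu}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Id}{\mathrm{Id}}

\title{Sharp dimension dependence of the zigzag sampling algorithm without refreshment}
\author{Claude}
\date{Autonomous unpublished manuscript}

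\begin{document}
\maketitle

\begin{abstract}
The zigzag sampler is commonly run without velocity refreshment, although its hypocoercive, dimension independent convergence rates rely on refreshment. We show that omitting refreshment costs a factor $d^{\frac12+o(1)}$ in the worst case, where $d$ is the dimension. We construct log-concave targets, with Hessian and log-Sobolev constant of order one, on which the process needs time $\Omega(\sqrt{d/\log d})$ to mix from a warm start, and equally long to estimate the mean of a bounded Lipschitz function. Conversely, time $d^{\frac12+o(1)}$ suffices for every target with Hessian and log-Sobolev constant of order one, log-concave or not. The worst-case cost is therefore $d^{\frac32+o(1)}$ partial derivative evaluations. If the diagonal of the Hessian is at least $h$, the worst-case mixing time is $\min\{1/h,\sqrt d\}$ up to a factor $d^{o(1)}$.
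\end{abstract}

\section{Introduction and Main Results}

Markov chain Monte Carlo methods for high-dimensional distributions are compared largely by how their cost grows with the dimension. Samplers built on piecewise deterministic Markov processes are promising in this respect, since they are non-reversible and need no time discretization. A leading example is the zigzag process \cite{BFR}, in which a particle travels along straight lines and reverses one velocity component at a time. Each event involves a single partial derivative of the potential.

Theory and practice differ on one design choice. The dimension independent rates of \cite{ADNR,LW1}, and the complexity bounds built on them \cite{LW2,LL1}, require that the velocity be redrawn at a positive rate. Lu and Wang \cite{LW2} describe their choice of this refreshment rate as technical, and point out that it is commonly set to zero. There is good evidence for doing so. The process remains ergodic \cite{BRZ}, it decorrelates in time of order one on the standard Gaussian \cite{BKR1}, and in one dimension refreshment can only increase the asymptotic variance \cite{BD}.

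In this paper we show that refreshment is nevertheless necessary for a dimension independent rate under a log-Sobolev inequality, even for log-concave targets, and we determine the power of $d$ that is lost without it.

\subsection{Algorithm and Assumptions}

The target is $\ud\mu(x)=Z^{-1}e^{-U(x)}\ud x$ on $\R^d$. We write $\mu(g)=\int g\ud\mu$, and $\rho(X)$ for the law of $X$. The letters $c,C$ denote positive universal constants, which may change from line to line.

\begin{assumption}\label{as:U}
The potential $U\in C^2(\R^d)$ satisfies $-L\,\Id\le\nabla^2U\le L\,\Id$, and $\mu$ satisfies the log-Sobolev inequality
\begin{equation}\label{eq:lsi}
\mathrm{Ent}_\mu(g^2)\le\frac2m\int|\nabla g|^2\ud\mu .
\end{equation}
\end{assumption}

Inequality \eqref{eq:lsi} holds when $\nabla^2U\ge m\,\Id$, and it implies the Poincar\'e inequality
\begin{equation}\label{eq:pi}
\var_\mu g\le\frac1m\int|\nabla g|^2\ud\mu ,
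\end{equation}
see \cite{BGL}. We call $\kappa=L/m\ge1$ the condition number.

We use the zigzag process $(X_t,V_t)$ in its original form \cite{BFR}, with velocities in $\{-1,1\}^d$. The position follows $\frac{\ud}{\ud t}X_t=V_t$, and the $j$-th velocity component flips at rate $\lambda_j(x,v)=(v_j\partial_jU(x))_+$. Let $F_jf$ be the function $f$ with the sign of $v_j$ reversed, and let $D_j=F_j-\Id$. The generator is
\begin{equation}\label{eq:gen}
\cL f=v\cdot\nabla f+\sum_{j=1}^d\lambda_jD_jf ,
\end{equation}
where $\nabla$ always acts on $x$. The measure $\barmu=\mu\otimes\nu$ is invariant, where $\nu$ is uniform on $\{-1,1\}^d$. We start from $\mu_0\otimes\nu$ for some initial distribution $\mu_0$. \emph{Refreshment at rate $\lambda$} means that $V_t$ is also redrawn from $\nu$ at the times of a Poisson process of rate $\lambda$. Unless stated otherwise, $\lambda=0$.

Algorithm~\ref{alg} simulates the process by Poisson thinning with a constant cap on the rates, as proposed in \cite[Section 3]{LW2}.

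\begin{algorithm}[ht]
\caption{The zigzag sampling algorithm without refreshment}\label{alg}
\textbf{Input:} Terminal time $T$, initial distribution $\mu_0$, cap $\bar\lambda$.
\begin{algorithmic}[1]
\State Draw $(x,v)\sim\mu_0\otimes\nu$ and $s\sim\mathrm{Exp}(d\bar\lambda)$. Set $t\gets0$.
\While{$t+s<T$}
\State $x\gets x+sv$, $t\gets t+s$.
\State Draw $j$ uniformly from $\{1,\dots,d\}$.
\State With probability $\min\{1,(v_j\partial_jU(x))_+/\bar\lambda\}$, set $v_j\gets-v_j$.
\State Draw $s\sim\mathrm{Exp}(d\bar\lambda)$.
\EndWhile
\State \Return $x+(T-t)v$.
\end{algorithmic}
\end{algorithm}

\subsection{Main Results}

The first result is the lower bound. Its main case is $h=\lambda=0$.

\begin{theorem}\label{thm:lower}
For every $d\ge C$ and $h\in[0,1]$, there is a smooth potential with $h\,\Id\le\nabla^2U\le C\,\Id$ for which \eqref{eq:lsi} holds with $m=c$, together with an initial distribution $\mu_0\le4\mu$ and a $1$-Lipschitz function $g:\R^d\to[0,1]$, such that the following holds. For every refreshment rate $\lambda\ge0$ and every time
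\begin{equation}\label{eq:trange}
0<t\le c\min\Bigl\{\sqrt{\frac d{\log d}},\ \frac1h,\ \frac1\lambda\Bigr\},
\end{equation}
\begin{enumerate}
\item[(i)] the process started from $\mu_0\otimes\nu$ satisfies $\TV(\rho(X_t),\mu)\ge c$;
\item[(ii)] the process started from $\barmu$ satisfies $\E\bigl(\frac1t\int_0^tg(X_s)\ud s-\mu(g)\bigr)^2\ge c$;
\item[(iii)] in both cases the expected number of flips up to time $t$ is at least $c\,d\,t$.
\end{enumerate}
\end{theorem}

With $\lambda=1$, the zigzag process converges on these targets at a rate independent of $d$ \cite{ADNR}. Thus refreshment speeds up the sampler by a factor of at least $c\sqrt{d/\log d}$. By part (ii), averaging along the trajectory does not remove the slowdown. In particular, the optimality of minimal flip rates in one dimension \cite{BD} has no analogue for time averages in high dimension.

The second result is the matching upper bound. It requires no convexity.

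\begin{theorem}\label{thm:upper}
Let $\varepsilon\in(0,\frac12)$ and $\ell=\log\bigl(2d(1+\chi^2(\mu_0\Vert\mu))/\varepsilon\bigr)$. The zigzag process without refreshment satisfies $\TV(\rho(X_t,V_t),\barmu)\le\varepsilon$ for all $t\ge T$ in each of the following cases.
\begin{enumerate}
\item[(a)] Assumption~\ref{as:U} holds, and
\begin{equation}\label{eq:T}
T=\sqrt{\frac dL}\,\exp\bigl(C\kappa+C\sqrt{\kappa\ell}\bigr).
\end{equation}
\item[(b)] Assumption~\ref{as:U} holds with \eqref{eq:pi} in place of \eqref{eq:lsi}, $\partial_j^2U\ge h>0$ for every $j$, and
\[
T=\frac{\sqrt L}{h}\Bigl(2\kappa\bigl(\ell+\log\tfrac Lh\bigr)\Bigr)^{C}.
\]
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
Under Assumption~\ref{as:U}, run Algorithm~\ref{alg} with $T$ from \eqref{eq:T} and $\bar\lambda=C\sqrt{L(\kappa+\ell)}$, for a sufficiently large $C$. Its output $X$ satisfies $\TV(\rho(X),\mu)\le2\varepsilon$, and the expected number of partial derivative evaluations is at most $d^{\frac32}\exp(C\kappa+C\sqrt{\kappa\ell})$.
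\end{corollary}

\begin{proof}
The expected cost is $d\bar\lambda T$. The algorithm can be coupled to agree with the exact process until one of the clocks with rates $(\lambda_j-\bar\lambda)_+$ rings. Under $\mu$, each $\partial_jU$ is sub-Gaussian with variance proxy $L$, by \eqref{eq:subg} below. So in stationarity such a clock rings before time $T$ with probability at most $p=CdT\sqrt L\,e^{-\bar\lambda^2/(2L)}$. By the Cauchy--Schwarz inequality, the probability from $\mu_0\otimes\nu$ is at most $\sqrt{(1+\chi^2(\mu_0\Vert\mu))p}\le\varepsilon$.
\end{proof}

\begin{remark}
Take $L=1$, a sufficiently large constant $\kappa$, a sufficiently small constant $\varepsilon$, and starts with $\mu_0\le4\mu$. The results above show that the worst-case mixing time under Assumption~\ref{as:U} is $d^{\frac12+o(1)}$. Since thinning evaluates at least one partial derivative per flip, the worst-case cost is $d^{\frac32+o(1)}$. Among targets that also satisfy $\partial_j^2U\ge d^{-\gamma}$ for all $j$, where $\gamma>0$, the worst-case mixing time is $d^{\min\{\gamma,\frac12\}+o(1)}$. None of these exponents changes if we restrict to convex $U$.
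\end{remark}

Both bounds come from the scale $d^{-1/2}$. If every partial derivative has this size, each velocity component flips only once in time $\sqrt d$, so there is little dissipation. Yet $|\nabla U|$ is of order one, which is enough to sustain a collective oscillation of the coordinates. Partial derivatives much smaller than $d^{-1/2}$ cannot do this, and much larger ones dissipate faster.

\subsection{Previous Works}

Bierkens, Roberts and Zitt \cite{BRZ} proved ergodicity of the zigzag process without refreshment, and exponential ergodicity under tail conditions, with no explicit dependence on $d$. The spectrum in one dimension is studied in \cite{BVL}. Scaling limits for Gaussian targets are derived in \cite{BKR1,BKR2}.

Dimension independent rates with refreshment are due to Andrieu, Durmus, N\"usken and Roussel \cite{ADNR}. Their Section 5.2 allows the refreshment to vanish, except near the set where some partial derivative is zero. Theorem~\ref{thm:lower} shows that this set is a real obstruction. For Gaussian velocities and $\lambda=\sqrt L$, Lu and Wang obtained the rate $m/\sqrt L$ \cite{LW1}. They deduced a warm-start complexity of $\widetilde O(\kappa^2d^{3/2})$ partial derivatives for strongly log-concave targets \cite{LW2}. The extra factor $\sqrt d$ there comes from the thinning envelope, whereas ours comes from the process itself. Lu and Luo improved the envelope \cite{LL1} and the dependence on the initial law \cite{LL2}, again with refreshment.

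Known obstructions for the zigzag process come from ill-conditioning \cite{BKR2,LL2}, or from initial laws with a large density ratio \cite{LL2,MW}. In Theorem~\ref{thm:lower} both the condition number and the density ratio are bounded.

Our example is modeled on plasma oscillations that escape Landau damping (see \cite{MV} for background). The upper bound uses Peetre's $K$-functional from interpolation theory \cite{BL}. It also allows a small error measured in the supremum norm, as in weak Poincar\'e inequalities \cite{RW,ADW}.

\section{Strategy of the Proof}

Write $p_j=\partial_jU$ and $H=\nabla^2U$. Norms, inner products and variances refer to $L^2(\barmu)$, and for a family $\varphi=(\varphi_j)$ we set $\|\varphi\|^2=\sum_j\|\varphi_j\|^2$. Let $P_t$ be the semigroup of the process. The lemmas of this section are proved in the appendices.

The lower bound rests on a target for which one observable behaves as a harmonic oscillator.

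\begin{lemma}\label{lem:osc}
There are universal constants $\omega,c_0>0$ with the following property. For $d\ge C$ and $h\in[0,1]$, there is a smooth even potential with $h\,\Id\le\nabla^2U\le C\,\Id$ satisfying \eqref{eq:lsi} with $m=c$, and a smooth bounded odd function $A(x)$ with bounded derivatives, such that $B=\cL A=v\cdot\nabla A$ satisfies
\begin{equation}\label{eq:osc}
\|\cL B+\omega^2A\|\le C\bigl(h+\sqrt{\log d/d}\bigr).
\end{equation}
Moreover,
\begin{equation}\label{eq:nondeg}
|\nabla A|\le C,\quad \|A\|\le C,\quad \mu(\min\{|A|,1\})\ge c_0,\quad \barmu\bigl(|A|+|B|/\omega\le c_0/2\bigr)\ge c .
\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
First consider the potential of Lemma~\ref{lem:osc}, and put $\beta=h+\lambda+\sqrt{\log d/d}$. Refreshment adds $-\lambda B$ to $\cL B$ and nothing to $\cL A$. Since $\|B\|=\|\nabla A\|\le C$, the generator maps $\Psi=B+i\omega A$ to $i\omega\Psi$ up to an error of norm $C\beta$. Hence $\|P_t\Psi-e^{i\omega t}\Psi\|\le C\beta t$, and in stationarity
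\[
\E\bigl|\Psi(X_t,V_t)-e^{i\omega t}\Psi(X_0,V_0)\bigr|^2=2\,\mathrm{Re}\,\langle\Psi-e^{-i\omega t}P_t\Psi,\Psi\rangle\le C\beta t .
\]
Taking imaginary parts gives
\begin{equation}\label{eq:path}
A(X_t)=A(X_0)\cos\omega t+\omega^{-1}B(X_0,V_0)\sin\omega t+R_t,\qquad \E R_t^2\le C\beta t .
\end{equation}

Let $g_0=\min\{|A|,1\}$. If the initial state lies in the last event of \eqref{eq:nondeg}, then $g_0(X_s)\le\mu(g_0)-c_0/2+|R_s|$ for all $s$. So the root mean square error of the time average of $g_0$ is at least $c-C\sqrt{\beta t}$. This proves (ii) for $g=cg_0$.

Next, start from $\mu_0=(1+\sgn A)\mu$, which is a probability measure because $A$ is odd. The law of the path is at most twice the stationary one, and $\E B(X_0,V_0)=0$. By \eqref{eq:path},
\[
|\E A(X_t)|\ge c_0|\cos\omega t|-C\sqrt{\beta t}.
\]
The density of $\rho(X_t)$ with respect to $\mu$ lies in $[0,2]$, and $\mu(A)=0$. Therefore $|\E A(X_t)|^2\le2\|A\|^2\,\TV(\rho(X_t),\mu)$. This proves (i) at the times in \eqref{eq:trange} with $|\cos\omega t|\ge\frac12$.

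To cover all times, take the potentials $U_1,U_2$ of Lemma~\ref{lem:osc} in dimensions $\lfloor d/2\rfloor$ and $\lceil d/2\rceil$, and set $U(x,x')=U_1(x)+U_2(2x')$. The Hessian bounds persist, and \eqref{eq:lsi} tensorizes. Start from the product of the two initial distributions, which is at most $4\mu$. The blocks evolve independently, and the second oscillates at frequency $2\omega$. Since $\max\{|\cos\omega t|,|\cos2\omega t|\}\ge\frac12$, part (i) follows. Part (ii) still holds, using the first block.

Finally, the dynamics of each block and its number of flips are invariant under $(x,v)\mapsto(-x,-v)$, while $\sgn A$ is odd. So from either start the expected number of flips is $\frac t2\sum_j\mu(|p_j|)$. For any $r>0$, integration by parts gives
\[
1=\mu(p_jx_j)\le r\mu(|p_j|)+\|p_j\|\,\|x_j1_{|x_j|>r}\|.
\]
Here $\|p_j\|^2=\mu(H_{jj})\le C$, and $x_j$ is centered and sub-Gaussian by \eqref{eq:lsi}. Taking $r$ to be a large constant yields $\mu(|p_j|)\ge c$, which proves (iii).
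\end{proof}

We turn to the upper bound. After rescaling space and time, we assume from now on that $L=1$, so that $m=1/\kappa$ and $h\le1$. For bounded Lipschitz $f$, the functions $f_t=P_tf$ satisfy
\begin{equation}\label{eq:energy}
\frac{\ud}{\ud t}\var f_t=-2\cE(f_t),\qquad \cE(f)=\frac14\sum_j\int|p_j|(D_jf)^2\ud\barmu .
\end{equation}
The difficulty is that $\cE$ gives no control where $p_j$ is small.

The first step is to show that, up to source terms, the $j$-th derivatives of $f_t$ are forgotten as soon as the $j$-th velocity flips. Let
\[
K_t^jf(x,v)=\E_{x,v}\bigl[f(X_t,V_t);\ v_j\text{ does not flip in }[0,t]\bigr].
\]
This semigroup has generator $\cL_j=\cL-\lambda_jF_j$. It is dominated by $P_t$, so it is a contraction on $L^2$ and on $L^\infty$. For a threshold $\theta\ge0$, split each rate into $\lambda_j^\flat=\min\{\lambda_j,\theta\}$ and $\lambda_j^\sharp=\lambda_j-\lambda_j^\flat$. Define
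\begin{gather*}
G_jf=\partial_jf+\tfrac12v_j\lambda_j^\sharp D_jf,\\
S_j^\sharp f=\sum_k(\partial_j\lambda_k^\sharp)D_kf-\tfrac12v_j(v\cdot\nabla\lambda_j^\sharp)D_jf,\qquad
S_j^\flat f=\sum_k(\partial_j\lambda_k^\flat)D_kf+\lambda_j^\flat F_j\partial_jf .
\end{gather*}

\begin{lemma}\label{lem:comm}
Let $f$ be bounded and Lipschitz. Then the following equations hold in the sense of Duhamel's formula:
\begin{align}
(\partial_t-\cL)\partial_jf_t&=\textstyle\sum_k(\partial_j\lambda_k)D_kf_t,\label{eq:c1}\\
(\partial_t-\cL_j)D_jf_t&=-2v_jF_j\partial_jf_t-(-v_jp_j)_+D_jf_t,\label{eq:c2}\\
(\partial_t-\cL_j)G_jf_t&=S_j^\sharp f_t+S_j^\flat f_t .\label{eq:c3}
\end{align}
In particular,
\begin{equation}\label{eq:lip}
\|\partial_jf_t\|_\infty\le\|\partial_jf\|_\infty+2t\sqrt d\,\|f\|_\infty .
\end{equation}
\end{lemma}

A coordinate that does not flip must travel far, so concentration of measure forces flips. These flips also smooth $f$, which lets us restrict to Lipschitz functions.

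\begin{lemma}\label{lem:tail}
Let $\Lambda\ge1$ and $\eta=e^{-\Lambda}$. Set $\tau=C\sqrt{\kappa\Lambda}$ under \eqref{eq:lsi}, and $\tau=C\sqrt\kappa\,\Lambda$ under \eqref{eq:pi}, with $C\ge2$ sufficiently large. Then for every $j$,
\begin{equation}\label{eq:tail}
\|K_\tau^j1\|\le\eta,\qquad\|p_j1_{|p_j|>\tau}\|\le\eta,\qquad\|(Hv)_j1_{|(Hv)_j|>\tau}\|\le\eta .
\end{equation}
Moreover, for every $f\in C_c^\infty$ with $|f|\le1$, there is a Lipschitz function $\tilde f$ with $|\tilde f|\le1$, $|\partial_j\tilde f|\le2\tau\sqrt d/\eta$ for all $j$, and $\|P_\tau f-\tilde f\|^2\le Cd\eta$.
\end{lemma}

The source $S^\sharp$ in \eqref{eq:c3} is controlled by $\cE/\theta$. The source $S^\flat$ need not be small in $L^2$, because small rates can have derivatives of order one. We therefore measure it in a weak norm. Let $\bD f=(\nabla f,Df)$, where $Df=(D_jf)_j$, and let $H^1$ be the space of $f\in L^2$ with $\nabla f\in L^2$. For $s\in(0,1]$, define
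\begin{align*}
\|\varphi\|_{*,s}&=\sup\Bigl\{\sum_{j=1}^d\langle\varphi_j,\zeta_j\rangle:\ \zeta_j\in H^1,\ \|\zeta\|\le1,\ \|\bD\zeta\|\le\frac1s\Bigr\},\\
\cN_s(f)&=\inf_{\psi\in H^1}\bigl(\|f-\psi\|^2+s^2\|\bD\psi\|^2\bigr)^{1/2}.
\end{align*}
Clearly $\|\varphi\|_{*,s}\le\|\varphi\|$. The $K$-functional $\cN_s(f)$ measures the variation of $f$ at scale $s$.

\begin{lemma}\label{lem:weak}
For $s\in(0,1]$, $r\ge0$ and $f\in H^1$,
\begin{gather}
\|(v_jF_j\varphi_j)_j\|_{*,s}\le C\|\varphi\|_{*,s},\qquad \|(K_r^j\varphi_j)_j\|_{*,s}\le Ce^{Cr}\|\varphi\|_{*,s},\label{eq:w1}\\
\cN_s(f)\le2s\bigl(\|\nabla f\|_{*,s}+\|Df\|_{*,s}\bigr).\label{eq:w2}
\end{gather}
\end{lemma}

The next lemma is where the factor $\sqrt d$ enters.

\begin{lemma}\label{lem:small}
Let $s,\sigma\in(0,1]$ and $\theta=\sigma/\sqrt d$. Then $\|S^\flat f\|_{*,s}\le Cs^{-1}\cN_\sigma(f)$ for all $f\in H^1$.
\end{lemma}

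Together, these lemmas bound the variation of $f_t$ at one scale by the dissipation and the variation at a much finer scale. Iterating over scales gives the following estimate.

\begin{proposition}\label{prop}
Let $\Lambda,\eta,\tau$ be as in Lemma~\ref{lem:tail}, and set $N=\lceil\Lambda\rceil$ and $w=(2N+1)\tau$. Let $f$ be Lipschitz with $|f|\le1$, and suppose $|\partial_jf_t|\le M$ for all $j$ and all $t\in[0,w]$, where $M\ge1$. Then
\begin{equation}\label{eq:window}
\var f_w\le\Gamma\bigl(\var f-\var f_w+dM^2\eta^2\bigr)
\end{equation}
with $\Gamma=\sqrt d\,e^{C\tau}$. If $\partial_j^2U\ge h>0$ for all $j$, then \eqref{eq:window} also holds with $\Gamma=\tau^C/h$.
\end{proposition}

\begin{proof}
Put $\delta=\sqrt d\,M\tau\eta$ and $E=\int_0^w\cE(f_t)\ud t=\frac12(\var f-\var f_w)$. Let $I_n=[w-(2n+1)\tau,w]$ for $0\le n\le N$. Note that $\kappa,\Lambda\le\tau^2$.

Almost everywhere, $\partial_j\lambda_k^\sharp=1_{v_kp_k>\theta}\,v_kH_{jk}$. Also,
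\[
\sum_k\int1_{|p_k|>\theta}(D_kf)^2\ud\barmu\le\min\{4\cE(f)/\theta,\|Df\|^2\}.
\]
We use that $H$ has operator norm at most one, and we truncate $p_j$ and $(Hv)_j$ at level $\tau$ by means of \eqref{eq:tail}. This gives, for $t\in[0,w]$,
\begin{align}
\|S^\sharp f_t\|&\le C\tau\min\bigl\{\sqrt{\cE(f_t)/\theta},\,\|Df_t\|\bigr\}+C\delta,\label{eq:b1}\\
\|(p_jD_jf_t)_j\|&\le C\tau\sqrt{\cE(f_t)}+C\delta,\label{eq:b2}\\
\|(K_\tau^jG_jf_t)_j\|+\|(K_\tau^jD_jf_t)_j\|&\le C\delta .\label{eq:b3}
\end{align}
For \eqref{eq:b3} we used $|G_jf_t|\le M+\tau+|p_j|1_{|p_j|>\tau}$. When $\theta=0$, the minimum in \eqref{eq:b1} is read as $\|Df_t\|$.

\smallskip\noindent\emph{The general case.}
Fix $s,\sigma\in(0,1]$, take $\theta=\sigma/\sqrt d$, and set
\[
\Phi(t)=\sqrt{\cE(f_t)/\theta}+s^{-1}\cN_\sigma(f_t)+\delta .
\]
Apply Duhamel's formula to \eqref{eq:c3} on $[t-\tau,t]$. The initial term is bounded by \eqref{eq:b3}. The sources are bounded by \eqref{eq:b1}, Lemma~\ref{lem:small} and \eqref{eq:w1}. Passing from $G_j$ to $\partial_j$ by \eqref{eq:b2}, we find
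\[
\|\nabla f_t\|_{*,s}\le e^{C\tau}\Bigl(\Phi(t)+\int_{t-\tau}^t\Phi(r)\ud r\Bigr),\qquad \tau\le t\le w .
\]
Insert this into Duhamel's formula for \eqref{eq:c2}, and use \eqref{eq:w1}, \eqref{eq:b2} and \eqref{eq:b3} again. We obtain $\|Df_t\|_{*,s}\le e^{C\tau}\int_{t-2\tau}^t\Phi(r)\ud r$ for $2\tau\le t\le w$. By \eqref{eq:w2},
\begin{equation}\label{eq:rec}
\cN_s(f_t)\le s\,e^{C\tau}\Bigl(\Phi(t)+\int_{t-2\tau}^t\Phi(r)\ud r\Bigr),\qquad 2\tau\le t\le w .
\end{equation}
Hence, for $n<N$, the $L^2(I_n)$ norm of the left side is at most $s\Theta\|\Phi\|_{L^2(I_{n+1})}$, where $\Theta=e^{C\tau}$ does not depend on $s$, $\sigma$ or $n$.

Let $s_n=(2\Theta)^{-2n}$, and let $Y_n$ be the $L^2(I_n)$ norm of $t\mapsto\cN_{s_n}(f_t)$. Choose $s=s_n$ and $\sigma=s_{n+1}$. Since $s_n/\sqrt{s_{n+1}}=(2\Theta)^{1-n}$,
\[
Y_n\le\Theta\Bigl((2\Theta)^{1-n}d^{1/4}\sqrt E+Y_{n+1}+s_n\delta\sqrt w\Bigr).
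\]
Multiply by $\Theta^n$ and sum over $n<N$ to get
\[
Y_0\le4\Theta^2d^{1/4}\sqrt E+2\Theta\delta\sqrt w+\Theta^NY_N .
\]
Taking $\psi=f_t$ in the definition of $\cN_{s_N}$ shows that $\Theta^NY_N\le C4^{-N}M\sqrt{dw}\le C\delta\sqrt w$.

Finally, the Poincar\'e inequalities for $\mu$ and $\nu$ give
\begin{equation}\label{eq:pi2}
\var\psi\le\kappa\|\bD\psi\|^2 ,
\end{equation}
and thus $\var f_t\le2\kappa\,\cN_1(f_t)^2$. The variance decreases in time and $|I_0|\ge1$, so $\var f_w\le2\kappa Y_0^2$. This proves \eqref{eq:window} with $\Gamma=\sqrt d\,e^{C\tau}$.

\smallskip\noindent\emph{The case $\partial_j^2U\ge h$.}
Let $0<\gamma\le h$, and let $\chi_j$ be $p_j$ truncated to $[-\gamma,\gamma]$. Integration by parts gives $\int\partial_j(\chi_j(D_jf_t)^2)\ud\barmu=\int p_j\chi_j(D_jf_t)^2\ud\barmu$, so that
\[
h\int1_{|p_j|<\gamma}(D_jf_t)^2\ud\barmu\le\gamma\int|p_j|(D_jf_t)^2\ud\barmu+4\gamma\|D_jf_t\|\,\|\partial_jf_t\| .
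\]
Adding the region $|p_j|\ge\gamma$ and summing over $j$, we obtain
\begin{equation}\label{eq:slab}
\|Df_t\|\le C\sqrt{\cE(f_t)/\gamma}+C(\gamma/h)\|\nabla f_t\| .
\end{equation}
Let $y_n$ and $z_n$ be the $L^2(I_n)$ norms of $\|Df_t\|$ and $\|\nabla f_t\|$. Take $\theta=0$, so that $S^\flat=0$. Then \eqref{eq:c3} and \eqref{eq:b1}--\eqref{eq:b3} give
\[
z_n\le C\tau^2y_{n+1}+C\tau\bigl(\sqrt E+\delta\sqrt w\bigr),\qquad n<N .
\]
With $\gamma=ch/\tau^2$, inequality \eqref{eq:slab} now yields $y_n\le\frac14y_{n+1}+C\tau\sqrt{E/h}+C\delta\sqrt w$. Since $y_N\le2\sqrt{dw}$, iteration gives $y_0\le y_1\le C\tau\sqrt{E/h}+C\delta\sqrt w$. This also bounds $z_0$. By \eqref{eq:pi2}, $\var f_w\le\kappa(y_0^2+z_0^2)$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\varepsilon_1=\frac12\varepsilon(1+\chi^2(\mu_0\Vert\mu))^{-1/2}$. By the Cauchy--Schwarz inequality, density and monotonicity of the variance, it suffices to show that $\var P_tf\le4\varepsilon_1^2$ at some time $t\le T$, for every $f\in C_c^\infty$ with $|f|\le1$.

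Apply Lemma~\ref{lem:tail} with $\eta=c\varepsilon_1^2/d$. At some time $t_0\le C\sqrt\kappa\,\ell$ we have $\|P_{t_0}f-\tilde f\|\le\varepsilon_1$, where $|\tilde f|\le1$ and $|\partial_j\tilde f|\le M_0:=\kappa e^{C\ell}$.

Now take a new $\Lambda$, to be chosen below, with the corresponding $\eta,\tau,w,\Gamma$. Set $k=\lceil(1+\Gamma)\Lambda\rceil$. By \eqref{eq:lip}, Proposition~\ref{prop} applies to $P_{nw}\tilde f$ for every $n<k$, with $M=M_0+2kw\sqrt d$. With $\xi=\Gamma dM^2\eta^2$, it reads
\[
\var P_{(n+1)w}\tilde f-\xi\le\frac\Gamma{1+\Gamma}\bigl(\var P_{nw}\tilde f-\xi\bigr).
\]
Therefore $\var P_{kw}\tilde f\le\eta+\Gamma dM^2\eta^2$.

In case (a) we have $\log(\Gamma dM^2)\le C(\sqrt{\kappa\Lambda}+\ell)$, and we choose $\Lambda=C_1(\kappa+\ell)$. In case (b) we have $\log(\Gamma dM^2)\le C(\log(\kappa\Lambda/h)+\ell)$, and we choose $\Lambda=C_1(\ell+\log(\kappa/h))$. For a large universal $C_1$, both choices give $\Gamma dM^2\le1/\eta$ and $2\eta\le\varepsilon_1^2$. Thus $\var P_{t_0+kw}f\le4\varepsilon_1^2$. In each case $t_0+kw$ is at most the stated $T$.
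\end{proof}

\section{Discussion}

We have determined the worst-case dimension exponent of the zigzag sampler without refreshment, for smooth targets satisfying a log-Sobolev inequality. Theorem~\ref{thm:lower} also bears on tuning. A rate that is uniform in $d$ over this class requires a refreshment rate that stays bounded away from zero as $d\to\infty$.

The main limitation is the dependence of \eqref{eq:T} on $\kappa$. For $\ell=O(\log d)$, the bound is $d^{\frac12+o(1)}/\sqrt L$ only when $\kappa=o(\log d)$. The loss comes entirely from the factor $e^{Cr}$ in \eqref{eq:w1}. That factor is also the only reason we need \eqref{eq:lsi}, which keeps $\tau$ of order $\sqrt{\log d}$. We expect that it can be avoided.

\begin{conjecture}
Suppose that $-L\,\Id\le\nabla^2U\le L\,\Id$ and that \eqref{eq:pi} holds. Then the conclusion of Theorem~\ref{thm:upper} holds with $T=\sqrt{d/L}\,(2\kappa\ell)^C$.
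\end{conjecture}

Our upper bounds are in total variation, and they do not assert a spectral gap. Our example uses that all coordinates move at the same speed. We do not know whether drawing the speeds once at random, as with the Gaussian velocities of \cite{LW2}, improves the worst case.

\appendix

\section{Proof of Lemma \ref{lem:osc}}

\begin{proof}
\emph{Construction.} Fix a smooth even convex function $u$ on $\R$ that vanishes on $[-1,1]$ and satisfies $u'(y)=y$ for large $|y|$. For $\alpha\in[0,2]$, let $\pi_\alpha$ be the probability measure proportional to $e^{-u(y)-\alpha y^2/2}\ud y$. Fix a nonzero odd function $a\in C_c^\infty(-1,1)$, and choose $\omega>0$ so large that
\[
\varsigma^2:=\omega^2\pi_0\bigl((a')^2\bigr)-\pi_0\bigl((a'')^2\bigr)>0 .
\]
Let $b=(a''+\omega^2a)/\varsigma$, which is odd. The density of $\pi_0$ is constant on $[-1,1]$, so integration by parts gives $\pi_0(a'b')=\varsigma$. That is,
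\begin{equation}\label{eq:disp}
a''-\pi_0(a'b')\,b=-\omega^2a .
\end{equation}

Let $Q=C\sqrt{\log d}$ with $C$ large. Let $W$ be smooth and even, with $W(y)=y^2/2$ for $|y|\le Q$, $0\le W''\le1$ and $|W'|\le2Q$. Set $\alpha=h+2Q\|b''\|_\infty/\sqrt d$, which is at most $2$ for $d\ge C$. Define
\[
q=\frac1{\sqrt d}\sum_jb(x_j),\qquad A=\frac1{\sqrt d}\sum_ja(x_j),\qquad
U(x)=\sum_j\Bigl(u(x_j)+\frac\alpha2x_j^2\Bigr)+W(q).
\]
Then $U$ is even, $A$ is odd, and $|\nabla A|+|\nabla q|\le C$. The Hessian is
\[
\nabla^2U=\mathrm{diag}\bigl(u''(x_j)+\alpha+d^{-1/2}W'(q)b''(x_j)\bigr)+W''(q)\nabla q\,\nabla q^\top ,
\]
which lies between $h\,\Id$ and $C\,\Id$.

\smallskip\noindent\emph{The log-Sobolev inequality.}
Let $\Pi=\pi_\alpha^{\otimes d}$. Since $0\le W(q)\le q^2/2$ and $\Pi(q^2)\le C$, Jensen's inequality gives $c\le\Pi(e^{-W(q)})\le1$. Thus
\begin{equation}\label{eq:dens}
e^{-q^2/2}\le\frac{\ud\mu}{\ud\Pi}\le C .
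\end{equation}
By bounded perturbation and tensorization \cite{BGL}, $\Pi$ satisfies \eqref{eq:lsi} with $m=c$, and so has Gaussian concentration. If $\mu(S)\ge\frac12$, then $\Pi(S)\ge c$. It follows from \eqref{eq:dens} that $\mu(\mathrm{dist}(\cdot,S)>r)\le Ce^{-cr^2}$ for all $r>0$. By a theorem of E.~Milman \cite{Mil}, a measure with smooth convex potential that satisfies such a concentration bound satisfies \eqref{eq:lsi}, with $m$ depending only on the two constants in the bound.

\smallskip\noindent\emph{Proof of \eqref{eq:osc}.}
We have $B=d^{-1/2}\sum_jv_ja'(x_j)$ and $2v_j\lambda_j=p_j+v_j|p_j|$. Hence
\[
\cL B=\frac1{\sqrt d}\sum_j\bigl(a''(x_j)-p_ja'(x_j)-v_j|p_j|a'(x_j)\bigr).
\]
When $|x_j|<1$, we have $p_j=\alpha x_j+d^{-1/2}W'(q)b'(x_j)$, so $|p_j|\le C\alpha$. By orthogonality of the $v_j$, the third sum contributes a term of norm at most $C\alpha$. The second is
\[
\frac1{\sqrt d}\sum_jp_ja'(x_j)=\frac\alpha{\sqrt d}\sum_jx_ja'(x_j)+W'(q)\,\frac1d\sum_j(a'b')(x_j).
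\]
By \eqref{eq:dens} we may estimate norms under $\Pi$, where the coordinates are independent.
\begin{itemize}
\item The first term on the right has norm at most $C\alpha$, because $ya'(y)$ is odd.
\item The average $\frac1d\sum_j(a'b')(x_j)$ is within $Cd^{-1/2}$ of $\pi_\alpha(a'b')$ in $L^4$, and $|\pi_\alpha(a'b')-\pi_0(a'b')|\le C\alpha$.
\item By Hoeffding's inequality, $\|q\|_{L^4}\le C$ and $\|W'(q)-q\|\le\|q1_{|q|>Q}\|\le Cd^{-1/2}$.
\end{itemize}
So, up to an error of norm $C\alpha$, the function $\cL B$ equals $d^{-1/2}\sum_j(a''-\pi_0(a'b')b)(x_j)$. By \eqref{eq:disp}, this is $-\omega^2A$.

\smallskip\noindent\emph{Proof of \eqref{eq:nondeg}.}
Under $\Pi\otimes\nu$, the vector $(A,B,q)$ is a normalized sum of i.i.d.\ centered vectors bounded by $C$, and $c\le\Pi(A^2)\le C$. Thus $\|A\|\le C$, and the central limit theorem applies uniformly in $\alpha$. For large $d$, the event $\{|A|\ge1,\ |q|\le C\}$ has probability at least $c$. By \eqref{eq:dens} this gives a universal $c_0$. A centered Gaussian vector with bounded covariance lies in any fixed ball about the origin with probability bounded below. So $\{|A|+|B|/\omega+|q|\le c_0/2\}$ also has probability at least $c$ for large $d$, and \eqref{eq:dens} transfers this to $\barmu$.
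\end{proof}

\section{Proof of Lemma \ref{lem:comm}}

\begin{proof}
The speed is finite, so on a bounded region of space-time only bounded Lipschitz rates are involved. Expanding in the number of flips shows that $f_t(x,v)$ is locally Lipschitz in $(t,x)$. We may therefore differentiate $\partial_tf_t=\cL f_t$ in the sense of distributions. Locally bounded weak solutions of the resulting transport systems are given by Duhamel's formula, by integration along straight lines.

Differentiating in $x_j$ gives \eqref{eq:c1}. Since $\sum_k|H_{jk}|\le\sqrt d$, this implies \eqref{eq:lip}.

Let $\tilde\lambda_j=(-v_jp_j)_+$. The operator $\cL-v_j\partial_j-\lambda_jD_j$ commutes with $F_j$, and
\begin{align*}
D_j(v_j\partial_jf+\lambda_jD_jf)&=-v_j\partial_j(F_jf+f)-(\lambda_j+\tilde\lambda_j)D_jf\\
&=(v_j\partial_j-\lambda_j)D_jf-2v_jF_j\partial_jf-\tilde\lambda_jD_jf .
\end{align*}
This proves \eqref{eq:c2}.

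The function $v_j\lambda_j^\sharp$ depends on the velocity only through $v_j$, which $\cL_j$ does not change. Also $\lambda_j^\sharp\tilde\lambda_j=0$. So \eqref{eq:c2} gives
\[
(\partial_t-\cL_j)\bigl(\tfrac12v_j\lambda_j^\sharp D_jf_t\bigr)=-\lambda_j^\sharp F_j\partial_jf_t-\tfrac12v_j(v\cdot\nabla\lambda_j^\sharp)D_jf_t .
\]
By \eqref{eq:c1}, $(\partial_t-\cL_j)\partial_jf_t=\lambda_jF_j\partial_jf_t+\sum_k(\partial_j\lambda_k)D_kf_t$. Adding the last two equations proves \eqref{eq:c3}.
\end{proof}

For later use, we record the same computations for $\zeta_r=K_r^j\zeta$:
\begin{align}
(\partial_r-\cL_j)\partial_l\zeta_r&=\textstyle\sum_{k\ne j}(\partial_l\lambda_k)D_k\zeta_r-(\partial_l\lambda_j)\zeta_r&&\text{for all }l,\label{eq:k1}\\
(\partial_r-\cL_j+\lambda_lF_l+\tilde\lambda_l)D_l\zeta_r&=-2v_lF_l\partial_l\zeta_r&&\text{for }l\ne j .\label{eq:k2}
\end{align}

\section{Proof of Lemma \ref{lem:tail}}

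\begin{proof}
Let $S=\{|x_j-\mu(x_j)|\ge\tau/2\}$. A path on $[0,\tau]$ with no flip of $v_j$ starts or ends in $S$. Hence $K_\tau^j1\le1_S+P_\tau1_S$, and $\|K_\tau^j1\|\le2\mu(S)^{1/2}$. We have $\mu(S)\le2e^{-\tau^2/(8\kappa)}$ under \eqref{eq:lsi}, and $\mu(S)\le Ce^{-c\tau/\sqrt\kappa}$ under \eqref{eq:pi} \cite{BGL}. This gives the first bound in \eqref{eq:tail}.

For the second we use a standard translation argument. From $U(x-re_j)\le U(x)-rp_j(x)+r^2/2$ we get
\begin{equation}\label{eq:subg}
\mu(e^{rp_j})\le e^{r^2/2},\qquad r\in\R .
\end{equation}
For fixed $x$, the variable $(Hv)_j$ obeys the same bound under $\nu$, since $\sum_kH_{jk}^2\le1$. This completes the proof of \eqref{eq:tail}.

Now let $f\in C_c^\infty$ with $|f|\le1$, and take $\theta=0$. The right side of \eqref{eq:c3} is at most $3\sqrt d$ in absolute value. That of \eqref{eq:k1}, with $\zeta=f$, is at most $2\sqrt d$. Therefore
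\[
|G_jP_\tau f-K_\tau^jG_jf|\le3\tau\sqrt d,\qquad|\partial_jK_\tau^jf-K_\tau^j\partial_jf|\le2\tau\sqrt d .
\]
On subtracting, the terms $K_\tau^j\partial_jf$ cancel. For any $\psi$ with $|\psi|\le1$ we have $\|(G_j-\partial_j)\psi\|\le\|p_j\|\le1$. We conclude that
\begin{equation}\label{eq:split}
\|\partial_j(P_\tau f-K_\tau^jf)\|\le C\tau\sqrt d,\qquad\|K_\tau^jf\|\le\eta .
\end{equation}
Since $U(x)+U(x-2y)-2U(x-y)\le|y|^2$, the Cauchy--Schwarz inequality gives $\|\psi(\cdot+y)\|_{L^1(\barmu)}\le e^{|y|^2/2}\|\psi\|$ for all $\psi$.

Let $\iota=\eta/(\tau\sqrt d)$ and $y\in[0,\iota]^d$, so that $|y|\le1$. Translate one coordinate at a time, using \eqref{eq:split} for the $j$-th step. This yields
\[
\|P_\tau f(\cdot+y)-P_\tau f\|_{L^1(\barmu)}\le Cd(\iota\tau\sqrt d+\eta)\le Cd\eta .
\]
Let $\tilde f$ be the average of $P_\tau f(\cdot+y)$ over $y\in[0,\iota]^d$. Then $|\tilde f|\le1$ and $|\partial_j\tilde f|\le2/\iota$. Also $\|P_\tau f-\tilde f\|^2\le2\|P_\tau f-\tilde f\|_{L^1(\barmu)}\le Cd\eta$.
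\end{proof}

\section{Proof of Lemma \ref{lem:weak}}

We first record two divergence inequalities. Let $\nabla^*\xi=\sum_j(p_j-\partial_j)\xi_j$. Integration by parts gives, for smooth compactly supported $\xi$ and then by density for $\xi_j\in H^1$,
\begin{equation}\label{eq:divx}
\|\nabla^*\xi\|^2=\sum_{j,l}\langle\partial_l\xi_j,\partial_j\xi_l\rangle+\langle\xi,H\xi\rangle\le\|\nabla\xi\|^2+\|\xi\|^2 .
\end{equation}
The operators $D_k$ are self-adjoint and commute, so $\langle D_k\xi_k,D_l\xi_l\rangle=\langle D_l\xi_k,D_k\xi_l\rangle$. Hence
\begin{equation}\label{eq:divv}
\Bigl\|\sum_kD_k\xi_k\Bigr\|^2\le4\|\xi\|^2+\sum_{l\ne k}\|D_l\xi_k\|^2 .
\end{equation}

\begin{proof}
We prove \eqref{eq:w1} by duality. The adjoint of $v_jF_j$ is the isometry $-v_jF_j$. It commutes with $\nabla$ and with $D_l$ for $l\ne j$, while $D_j$ has norm $2$. This gives the first inequality.

Let $\mathcal R$ denote reversal of all velocities. Integration by parts gives $\cL_j^*=\mathcal R\cL_j\mathcal R$, so $(K_r^j)^*=\mathcal RK_r^j\mathcal R$. Since $\mathcal R$ commutes with $\bD$, it suffices to show that for scalar $\zeta\in C_c^\infty$,
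\begin{equation}\label{eq:grow}
\|\bD K_r^j\zeta\|\le Ce^{Cr}\bigl(\|\bD\zeta\|+\|\zeta\|\bigr).
\end{equation}
Write $\zeta_r=K_r^j\zeta$ and $D'=(D_l)_{l\ne j}$. The semigroups associated with the left sides of \eqref{eq:k1} and \eqref{eq:k2} are dominated by $P_r$, so they are contractions. Since $\partial_l\lambda_k=1_{v_kp_k>0}\,v_kH_{lk}$ and $H$ has norm at most one, Duhamel's formula gives
\[
\|\nabla\zeta_r\|+\|D'\zeta_r\|\le\|\nabla\zeta\|+\|D'\zeta\|+\int_0^r\bigl(\|D'\zeta_t\|+\|\zeta\|+2\|\nabla\zeta_t\|\bigr)\ud t .
\]
Gr\"onwall's inequality and $\|D_j\zeta_r\|\le2\|\zeta\|$ prove \eqref{eq:grow}.

For \eqref{eq:w2}, let $\mathcal H=\bD^*\bD=\nabla^*\nabla+\sum_kD_k^2$. Its summands are nonnegative and commute. Together with the identity in \eqref{eq:divx} for $\xi=\nabla\psi$, this gives
\[
\|\bD\bD\psi\|^2=\|\mathcal H\psi\|^2-\langle\nabla\psi,H\nabla\psi\rangle\le\|\mathcal H\psi\|^2+\|\nabla\psi\|^2
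\]
on the core $C_c^\infty$, and hence on the domain of $\mathcal H$. Take $\psi=(1+s^2\mathcal H)^{-1}f$, so that $f-\psi=s^2\mathcal H\psi$. Then
\[
n^2:=\|f-\psi\|^2+s^2\|\bD\psi\|^2=s^2\langle\bD f,\bD\psi\rangle .
\]
We have $\|\bD\psi\|\le n/s$ and $\|\bD\bD\psi\|\le2n/s^2$. So $\frac s{2n}\nabla\psi$ and $\frac s{2n}D\psi$ are admissible in the definition of $\|\cdot\|_{*,s}$ when $n>0$. This gives $n^2\le2sn(\|\nabla f\|_{*,s}+\|Df\|_{*,s})$. Since $\cN_s(f)\le n$, the proof is complete.
\end{proof}

\section{Proof of Lemma \ref{lem:small}}

\begin{proof}
Fix $\zeta$ with $\|\zeta\|\le1$ and $\|\bD\zeta\|\le1/s$. We prove that for all $f\in H^1$,
\begin{equation}\label{eq:two}
\Bigl|\sum_j\langle S_j^\flat f,\zeta_j\rangle\Bigr|\le\frac Cs\min\bigl\{\|f\|,\ \sigma\|\bD f\|\bigr\}.
\end{equation}
The lemma follows by applying the first bound to $f-\psi$ and the second to $\psi$.

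For the first bound, move all derivatives onto $\zeta$:
\[
\sum_j\langle S_j^\flat f,\zeta_j\rangle=\Bigl\langle f,\ \sum_kD_k\xi_k+\nabla^*\xi'\Bigr\rangle,\qquad
\xi_k=1_{0<v_kp_k<\theta}\,v_k(H\zeta)_k,\quad \xi'_j=F_j(\lambda_j^\flat\zeta_j).
\]
We have $\|\xi\|\le1$, and $|D_l\xi_k|\le|(HD_l\zeta)_k|$ for $l\ne k$. So \eqref{eq:divv} gives $\|\sum_kD_k\xi_k\|^2\le4+\|D\zeta\|^2\le5/s^2$. Since $\lambda_j^\flat\le1$ and $|\nabla\lambda_j^\flat|\le1$, inequality \eqref{eq:divx} gives $\|\nabla^*\xi'\|\le C/s$.

For the second bound, the term $\lambda_j^\flat F_j\partial_jf$ contributes at most $\theta\|\nabla f\|\le\sigma\|\nabla f\|$. The other term is a commutator. With $\mathcal M=\sum_k\lambda_k^\flat D_k$, it equals $\partial_j\mathcal Mf-\mathcal M\partial_jf$, so it contributes
\[
\langle\mathcal Mf,\nabla^*\zeta\rangle-\sum_j\langle\partial_jf,\mathcal M^*\zeta_j\rangle .
\]
Our choice of $\theta$ ensures that $\sum_k(\lambda_k^\flat)^2\le d\theta^2=\sigma^2$. Thus $\|\mathcal Mf\|\le\sigma\|Df\|$, while $\|\nabla^*\zeta\|\le2/s$ by \eqref{eq:divx}. Finally, $\mathcal M^*\zeta_j=\sum_kD_k(\lambda_k^\flat\zeta_j)$, and $\lambda_k^\flat$ commutes with $D_l$ for $l\ne k$. By \eqref{eq:divv},
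\[
\sum_j\|\mathcal M^*\zeta_j\|^2\le\sigma^2\bigl(4\|\zeta\|^2+\|D\zeta\|^2\bigr)\le\frac{5\sigma^2}{s^2}.
\]
This proves \eqref{eq:two}.
\end{proof}

\begin{thebibliography}{99}
\bibitem{ADW} C. Andrieu, P. Dobson and A. Q. Wang, \emph{Subgeometric hypocoercivity for piecewise-deterministic Markov process Monte Carlo methods}, Electron. J. Probab. 26 (2021).
\bibitem{ADNR} C. Andrieu, A. Durmus, N. N\"usken and J. Roussel, \emph{Hypocoercivity of piecewise deterministic Markov process-Monte Carlo}, Ann. Appl. Probab. 31 (2021). Section numbers refer to arXiv:1808.08592.
\bibitem{BGL} D. Bakry, I. Gentil and M. Ledoux, \emph{Analysis and Geometry of Markov Diffusion Operators}, Springer, 2014.
\bibitem{BL} J. Bergh and J. L\"ofstr\"om, \emph{Interpolation Spaces: An Introduction}, Springer, 1976.
\bibitem{BD} J. Bierkens and A. Duncan, \emph{Limit theorems for the zig-zag process}, Adv. Appl. Probab. 49 (2017).
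\bibitem{BFR} J. Bierkens, P. Fearnhead and G. O. Roberts, \emph{The zig-zag process and super-efficient sampling for Bayesian analysis of big data}, Ann. Statist. 47 (2019).
\bibitem{BKR1} J. Bierkens, K. Kamatani and G. O. Roberts, \emph{High-dimensional scaling limits of piecewise deterministic sampling algorithms}, Ann. Appl. Probab. 32 (2022).
\bibitem{BKR2} J. Bierkens, K. Kamatani and G. O. Roberts, \emph{Scaling of piecewise deterministic Monte Carlo for anisotropic targets}, arXiv:2305.00694.
\bibitem{BRZ} J. Bierkens, G. O. Roberts and P.-A. Zitt, \emph{Ergodicity of the zigzag process}, Ann. Appl. Probab. 29 (2019).
\bibitem{BVL} J. Bierkens and S. M. Verduyn Lunel, \emph{Spectral analysis of the zigzag process}, arXiv:1905.01691.
\bibitem{LL1} J. Lu and Y. Luo, \emph{Windowed thinning and query complexity for the bouncy particle and Zigzag samplers}, arXiv:2607.28413.
\bibitem{LL2} J. Lu and Y. Luo, \emph{R\'enyi mixing bounds for kinetic samplers via $L^2$ hypocoercivity}, arXiv:2611.03921.
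\bibitem{LW1} J. Lu and L. Wang, \emph{On explicit $L^2$-convergence rate estimate for piecewise deterministic Markov processes in MCMC algorithms}, Ann. Appl. Probab. 32 (2022).
\bibitem{LW2} J. Lu and L. Wang, \emph{Complexity of zigzag sampling algorithm for strongly log-concave distributions}, Stat. Comput. 32 (2022).
\bibitem{Mil} E. Milman, \emph{Isoperimetric and concentration inequalities: equivalence under curvature lower bound}, Duke Math. J. 154 (2010).
\bibitem{MW} P. Monmarch\'e and L. Wang, \emph{On the entropic convergence for piecewise deterministic samplers: speedup and obstruction}, arXiv:2606.26086.
\bibitem{MV} C. Mouhot and C. Villani, \emph{On Landau damping}, Acta Math. 207 (2011).
\bibitem{RW} M. R\"ockner and F.-Y. Wang, \emph{Weak Poincar\'e inequalities and $L^2$-convergence rates of Markov semigroups}, J. Funct. Anal. 185 (2001).
\end{thebibliography}

\end{document}
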